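\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Hmax}{H_{\max}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
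\newcommand{\E}{\mathbb{E}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Drift inference with unknown Hurst indices and scales]
      {Finite-sample inference for the drift of\\
       multi-sub-fractional Brownian motion\\
       with unknown Hurst indices and scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear trend is observed at $N$ equidistant times in a sum of independent sub-fractional
Brownian motions. Al-Harby, Mliki and Al-Ohali gave an exact confidence interval for the
slope when the Hurst indices are known and the components share one scale. We remove both
hypotheses and allow the number of components to be unknown as well. We construct an
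interval that has at least the nominal coverage at every $N\ge2$ and whose length always
has the order of the oracle interval, which uses the true covariance. When the largest
Hurst index is at least $3/4$ the two intervals are asymptotically equivalent. Below $3/4$
no valid interval has this property, unless an attained upper bound on the number of
components is given, in which case ours has it again. For known indices and unknown
separate scales we obtain, for all large $N$, an exact Student pivot with no asymptotic
loss of length. We also find the exact rate and constant of the oracle variance.
\end{abstract}

\maketitle

\section{Introduction}

For $H\in(0,1)$, the sub-fractional Brownian motion $S^H$ of Bojdecki, Gorostiza and
Talarczyk \cite{BGT04} is the continuous Gaussian process on $[0,\infty)$ with mean zero
and covariance
\begin{equation}\label{eq:cov}
  R_H(s,t)=s^{2H}+t^{2H}-\tfrac12\bigl[(s+t)^{2H}+|s-t|^{2H}\bigr].
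\end{equation}
It is $H$-self-similar and has the law of $(B^H(t)+B^H(-t))/\sqrt2$, where $B^H$ is a
two-sided fractional Brownian motion. Its increments are stationary only for $H=\frac12$.
Sums of independent processes of this kind with different indices, studied in
\cite{SSZ26}, describe noise whose scaling exponent changes with the time scale.

Maximum likelihood estimation of a trend in sub-fractional noise of known index is treated
by Kuang and Liu \cite{KL15} and by Mishura, Ralchenko and Shklyar \cite{MRS18}. Our
starting point is the paper of Al-Harby, Mliki and Al-Ohali \cite{AMA26} on several
components. They assume known Hurst indices and a single unknown scale, derive the joint
law of the maximum likelihood estimators, and obtain a Student interval for the drift at
every sample size \cite[Thm.~3.5 and Cor.~3.11]{AMA26}. They also bound the variance of
the drift estimator from above. Among the problems they leave open are a matching lower
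bound, separate scales for the components, and unknown Hurst indices.

The closest result we know for unknown indices is due to Al-Harby and Mliki \cite{AM26}
and concerns sums of fractional Brownian motions. There the number of components is known,
the scale is common, and the parameter is interior to a compact set with indices in
$(\frac12,1)$. The plug-in Student interval is shown to be asymptotically valid. That is a
limit statement at each parameter value, and it does not bound the coverage at a given
sample size. Finite-sample control of the level in regressions with unknown
autocorrelation is studied by Dufour \cite{Duf90} and by P\"otscher and Preinerstorfer
\cite{PP18}. Derumigny, Girard and Guyonvarch \cite{DGG25} ask, for expectations and linear
regressions, when finite-sample validity is compatible with asymptotic exactness. We
determine, for the multi-sub-fractional model, exactly when it is compatible with the
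asymptotic length of the interval of \cite{AMA26}.

Several of our tools are borrowed. Taking a union of intervals over a confidence set for a
nuisance parameter is the method of \cite{Duf90} and of Berger and Boos \cite{BB94}.
Quadratic variations of second differences are used as in Istas and Lang \cite{IL97}. Our
exact pivot follows the idea by which Scheff\'e \cite{Sch43} treated the Behrens--Fisher
problem. The impossibility result combines a testing argument in the manner of Low
\cite{Low97} and Cai and Low \cite{CL04} with an equivalence theorem of van Zanten
\cite{vZ07}, which extends that of Cheridito \cite{Che01}. The main new step is
Proposition \ref{pr:local}. It shows that, when the largest index is at least $\frac34$,
the data determine the covariance at the scale of the whole observation window, uniformly
over competing models with arbitrarily many components.

\subsection*{The sampling scheme and the results}
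We observe $\bY=(Y(t_1),\dots,Y(t_N))^\top$ at the times $t_j=jh$, where
\begin{equation}\label{eq:model}
  Y(t)=\mu t+\sum_{r=1}^k\beta_rS^{H_r}(t),\qquad
  0<H_1<\dots<H_k<1,\quad \beta_1,\dots,\beta_k>0,
\end{equation}
and the components are independent. The noise parameter is
$\theta=(k;H_1,\dots,H_k;\beta_1,\dots,\beta_k)$, and $\Hmax=H_k$. For
$m\in\N\cup\{\infty\}$ let $\Theta_m$ be the set of all $\theta$ with $k\le m$. Thus
$m=\infty$ means that nothing is known about $\theta$.

Let $\Sigma_\theta$ be the covariance matrix of $\bY$ and $\btau=(t_1,\dots,t_N)^\top$. If
$\theta$ were known, the maximum likelihood estimator of $\mu$ and its variance would be
\begin{equation}\label{eq:oracle}
  \widehat\mu_\theta=\sigma_N^2(\theta)\,\btau^\top\Sigma_\theta^{-1}\bY,\qquad
  \sigma_N^2(\theta)=\bigl(\btau^\top\Sigma_\theta^{-1}\btau\bigr)^{-1}.
\end{equation}
We call $\widehat\mu_\theta\pm z_\gamma\sigma_N(\theta)$ the \emph{oracle interval}, where
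$z_\gamma$ is the standard normal quantile of order $1-\gamma/2$. In the setting of
\cite{AMA26}, the Student interval of that paper has the same endpoints up to
$o_\Prob(\sigma_N)$. A sequence of intervals $I_N=I_N(\bY)$ is \emph{valid on $\Theta_m$}
if
\begin{equation}\label{eq:valid}
  \Prob_{\mu,\theta}(\mu\in I_N)\ge1-\gamma
  \qquad\text{for all }N\ge2,\ \mu\in\R,\ \theta\in\Theta_m .
\end{equation}

Our main result is the following (Theorems \ref{th:level}, \ref{th:length} and
\ref{th:lower}). For every $m$ we construct one sequence of bounded intervals that is
valid on $\Theta_m$ and has length $O_\Prob(\sigma_N(\theta))$ at every
$\theta\in\Theta_m$. Its endpoints are those of the oracle interval up to
$o_\Prob(\sigma_N(\theta))$ whenever
\begin{equation}\label{eq:crit}
  \Hmax\ge\tfrac34\qquad\text{or}\qquad k=m .
\end{equation}
At every other $\theta\in\Theta_m$, every valid sequence exceeds any fixed multiple of the
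oracle length with probability bounded away from zero. So \eqref{eq:crit} is necessary and
sufficient for the oracle length to be attainable. No compactness of the parameter set or
separation of the indices is assumed, and the critical value $\frac34$ is included.

Two further results address the other open problems mentioned above. Theorem
\ref{th:var} gives two-sided bounds for $\sigma_N^2$ at every $N$ and shows that
$\sigma_N^2(\theta)\sim\beta_k^2V(\Hmax)\,t_N^{2\Hmax-2}$, where
\begin{equation}\label{eq:V}
  V(H)=4^{1-H}(1-H)\,\Gamma(2H+1)\sin(\pi H)\,\Gamma\bigl(\tfrac32-H\bigr)^2 .
\end{equation}
This is the sub-fractional counterpart of Adenstedt's theorem \cite{Ade74} for stationary
sequences. Theorem \ref{th:student} treats known indices and unknown separate scales. For
all large $N$ it gives a pivot with an exact Student law, and hence coverage exactly
$1-\gamma$, again with the oracle length in the limit.

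\section{The model and its covariance}

\subsection{Assumptions and notation}

\begin{assumption}\label{as:main}
The mesh $h>0$, the error level $\gamma\in(0,1)$ and the bound $m\in\N\cup\{\infty\}$ are
fixed and known. The data follow \eqref{eq:model} with $N\ge2$, $\mu\in\R$ and
$\theta\in\Theta_m$.
\end{assumption}

This assumption is in force throughout, and limits are taken as $N\to\infty$. By
self-similarity, changing the unit of time to $h$ replaces $\mu$ by $\mu h$ and $\beta_r$
by $\beta_rh^{H_r}$. This maps $\Theta_m$ onto itself and preserves $k$ and the indices,
so \emph{from now on $h=1$}. We encode $\theta$ by a measure on $(0,1)$ and its moments,
\begin{equation}\label{eq:nu}
  \nu_\theta=\sum_{r=1}^k\beta_r^2(4-4^{H_r})\,\delta_{H_r},\qquad
  \psi_\theta(i)=\int4^{iH}\,\nu_\theta(dH),\quad i=0,1,\dots
\end{equation}
Norms of vectors are Euclidean and norms of matrices are operator norms. The letters $c$
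and $C$ stand for positive constants, not always the same. In this section they are
absolute.

\subsection{Uniform nondegeneracy}

For $0<\operatorname{Re}s<2$ we have the classical integral
\begin{equation}\label{eq:mellin}
  \cM(s)=\int_0^\infty\frac{1-\cos\lambda}{\lambda^{1+s}}\,d\lambda
  =\frac{\pi}{2\Gamma(1+s)\sin(\pi s/2)}
  =\frac{\sqrt\pi\,\Gamma(1-s/2)}{2^s\,s\,\Gamma((1+s)/2)},
\end{equation}
the last form coming from the reflection and duplication formulas. Put
$c_H=1/\cM(2H)=2\Gamma(2H+1)\sin(\pi H)/\pi$. Then
$|t|^{2H}=c_H\int_0^\infty(1-\cos\lambda t)\lambda^{-1-2H}d\lambda$. Substituting this in
\eqref{eq:cov} gives, for real $x_j$ and times $v_j\ge0$,
\begin{equation}\label{eq:spec}
  \Var\Bigl(\sum_jx_jS^H(v_j)\Bigr)=c_H\int_0^\infty\frac{A(\lambda)^2}{\lambda^{1+2H}}\,d\lambda,
  \qquad A(\lambda)=\sum_jx_j(1-\cos\lambda v_j).
\end{equation}

\begin{lemma}\label{le:kernel}
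Let $K_H=(4-4^H)^{-1}\bigl(R_H(i,j)\bigr)_{1\le i,j\le p}$. For all $p\ge1$ and
$H,H'\in(0,1)$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $K_H\ge c\,\Id$;
\item $\|K_H\|\le Cp^4$ and $\|K_H-K_{H'}\|\le Cp^4|H-H'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $v_j=j$ in \eqref{eq:spec}. By orthogonality of the cosines, the integral of $A^2$
over each interval $[(n-1)\pi,n\pi]$ is at least $\frac\pi2\|x\|^2$. Hence
\[
  x^\top K_Hx\ge\frac{c_H}{4-4^H}\,\frac\pi2\,\|x\|^2\sum_{n\ge1}(n\pi)^{-1-2H}
  \ge\frac{c_H\,\pi^{-2H}}{4H(4-4^H)}\,\|x\|^2 .
\]
The last coefficient extends to a positive continuous function on $[0,1]$, which proves
(i).

The entry $R_H(i,j)$ is a combination, with bounded coefficients, of at most four terms
$n^{2H}$ with $1\le n\le2p$. As a function of $H\in[0,1]$ it vanishes at $H=1$, and its
first two derivatives are at most $Cp^3$ in absolute value. By Taylor's formula with
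integral remainder, $R_H(i,j)/(1-H)$ and its derivative obey the same bound. Since
$(1-H)/(4-4^H)$ is smooth on $[0,1]$, (ii) follows.
\end{proof}

In particular $\Sigma_\theta$ is invertible and \eqref{eq:oracle} is well defined.

\subsection{Second differences}

Let $J=\lfloor\log_2N\rfloor-1$, so that $2^{J+1}\le N<2^{J+2}$. For $0\le i\le J$ put
\[
  u_i=(2^i/N)^{1/2},\qquad n_i=\lfloor N/2^i\rfloor-1 ,
\]
and note that $\frac13\le n_iu_i^2\le1$. With $Y(0)=0$, define
\[
  D_{i,a}=Y\bigl((a+1)2^i\bigr)-2Y\bigl(a2^i\bigr)+Y\bigl((a-1)2^i\bigr),\qquad1\le a\le n_i,
\]
\begin{equation}\label{eq:Z}
  Q_i=\frac1{n_i}\sum_{a=1}^{n_i}D_{i,a}^2,\qquad
  Z_i(\theta)=\frac1{u_i}\Bigl(\frac{Q_i}{\psi_\theta(i)}-1\Bigr).
\end{equation}
Second differences remove the trend, so the laws of these variables do not involve $\mu$.

\begin{lemma}\label{le:qv}
For all $N\ge2$, $\theta\in\Theta_\infty$ and $B\subset\{0,\dots,J\}$,
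\[
  \E_{\theta}\Bigl[\Bigl(\sum_{i\in B}Z_i(\theta)\Bigr)^2\Bigr]\le C\,|B| .
\]
\end{lemma}

\begin{proof}
From \eqref{eq:cov},
\begin{equation}\label{eq:covD}
  \Cov(D_{i,a},D_{i,a'})=\int4^{iH}\bigl[\rho_H(a-a')+\rho_H(a+a')\bigr]\nu_\theta(dH),
\end{equation}
where
\[
  \rho_H(j)=-\frac{|j+2|^{2H}-4|j+1|^{2H}+6|j|^{2H}-4|j-1|^{2H}+|j-2|^{2H}}{2(4-4^H)} .
\]
This is the correlation function of the second differences of $B^H$, so $\rho_H(0)=1$ and
$|\rho_H|\le1$. For $j\ge3$ the numerator is the fourth derivative of $t^{2H}$ at a point
of $(j-2,j+2)$, and its absolute value is at most $12(1-H)(j-2)^{-2}$. Also
$4-4^H\ge3(1-H)$. Therefore $|\rho_H(j)|\le C/(1+j^2)$ for all $H$ and $j$.

It follows that $|\E Z_i|\le C/(n_iu_i)\le Cu_i$, and so $\sum_{i\le J}|\E Z_i|\le C$.
Summing along rows shows that the matrix \eqref{eq:covD} has norm at most
$C\psi_\theta(i)$. If $X$ is square integrable and $x_a=\Cov(D_{i,a},X)$, then
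\[
  \|x\|^2=\Cov\Bigl(\sum_ax_aD_{i,a},X\Bigr)\le\bigl(C\psi_\theta(i)\|x\|^2\Var X\bigr)^{1/2},
\]
that is, $\|x\|^2\le C\psi_\theta(i)\Var X$. We apply this to $X=D_{j,a'}$ with $j\ge i$.
By Isserlis' formula,
\[
  0\le\Cov(Z_i,Z_j)
  =\frac{2\sum_{a,a'}\Cov(D_{i,a},D_{j,a'})^2}{u_iu_jn_in_j\psi_\theta(i)\psi_\theta(j)}
  \le\frac{C}{u_iu_jn_i}\le C\,2^{-(j-i)/2}.
\]
Summation over $i,j\in B$ completes the proof.
\end{proof}

\section{The oracle variance}

The next proposition concerns one component observed on a whole interval. That problem
can also be approached through the martingale representation of Dzhaparidze and van Zanten
\cite{DZ04}, and we claim no priority for it. We give a direct proof of the form we need.

\begin{proposition}\label{pr:V}
Let $H\in(0,1)$. The infimum of $\Var\bigl(\sum_jx_jS^H(v_j)\bigr)$ over all finite
families with $x_j\in\R$, $v_j\in(0,1]$ and $\sum_jx_jv_j=1$ is the number $V(H)$ in
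\eqref{eq:V}.
\end{proposition}

\begin{proof}
Put $q=1-H$ and $P(\zeta)=\sum_jx_jv_j^{H+\zeta}$, so that the constraint reads $P(q)=1$.
With $A$ as in \eqref{eq:spec}, the Fourier transform of $y\mapsto e^{-Hy}A(e^y)$ is
$\cM(H+i\omega)P(i\omega)$. Define
\[
  \Psi(\zeta)=\frac{\sqrt{\pi c_H}}{2^H}\,
  \frac{\Gamma\bigl(1-\frac H2+\frac\zeta2\bigr)}
       {(H+\zeta)\,\Gamma\bigl(\frac{1+H+\zeta}2\bigr)},\qquad\operatorname{Re}\zeta\ge0 .
\]
By \eqref{eq:mellin}, $|\Psi(i\omega)|^2=c_H|\cM(H+i\omega)|^2$. Hence \eqref{eq:spec} and
Plancherel's theorem give
\[
  \Var\Bigl(\sum_jx_jS^H(v_j)\Bigr)
  =\frac1{2\pi}\int_\R|P(i\omega)\Psi(i\omega)|^2d\omega=\|P\Psi\|_{\mathbb H^2}^2 ,
\]
where $\mathbb H^2$ is the Hardy space of the right half-plane. Indeed, $\Psi$ has no
zeros or poles in the closed half-plane, and by Stirling's formula
$|(1+\zeta)^{H+1/2}\Psi(\zeta)|$ is bounded above and away from zero there. So $\Psi$,
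like $(1+\zeta)^{-H-1/2}$, is an outer function in $\mathbb H^2$.

Evaluation at $q$ is represented in $\mathbb H^2$ by $(\zeta+q)^{-1}$, whose squared norm
is $1/(2q)$. Thus $\|F\|_{\mathbb H^2}^2\ge2q|F(q)|^2$ for all $F\in\mathbb H^2$, with
equality for $F=(\zeta+q)^{-1}$. The infimum is therefore at least $2q\Psi(q)^2$.

By the Beurling--Lax theorem \cite{Lax59}, for outer $\Psi$ the functions
$e^{-y\zeta}\Psi(\zeta)$, $y\ge0$, span a dense subspace of $\mathbb H^2$. So
$(\zeta+q)^{-1}$ is a limit of functions $P\Psi$. The coefficients of $P$ may be taken
real, since $\Psi$ and $(\zeta+q)^{-1}$ are fixed by the isometry
$F\mapsto\overline{F(\bar\zeta)}$. Dividing by $P(q)$ shows that the infimum equals
$2q\Psi(q)^2$. Finally $\Psi(q)=\sqrt{\pi c_H}\,2^{-H}\Gamma(\frac32-H)$, which gives
\eqref{eq:V}.
\end{proof}

Write $\sigma^2(p,T;\theta)$ for the least variance of a linear unbiased estimator of
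$\mu$ based on $Y(jT/p)$, $1\le j\le p$. By the Gauss--Markov theorem,
$\sigma_N^2(\theta)=\sigma^2(N,t_N;\theta)$.

\begin{theorem}\label{th:var}
For all $\theta\in\Theta_\infty$, $p\ge1$ and $T>0$,
\begin{equation}\label{eq:twosided}
  \sum_{r=1}^k\beta_r^2V(H_r)T^{2H_r-2}\le\sigma^2(p,T;\theta)
  \le\sum_{r=1}^k\beta_r^2\bigl(2-2^{2H_r-1}\bigr)T^{2H_r-2}.
\end{equation}
If $\theta$ is fixed and $p,T\to\infty$ in any manner, then
$\sigma^2(p,T;\theta)\sim\beta_k^2V(\Hmax)T^{2\Hmax-2}$.
\end{theorem}

\begin{proof}
A linear unbiased estimator has the form $T^{-1}\sum_jx_jY(Tv_j)$ with
$v_j\in\{1/p,\dots,1\}$ and $\sum_jx_jv_j=1$. By self-similarity its variance is
\begin{equation}\label{eq:varlin}
  \sum_{r=1}^k\beta_r^2T^{2H_r-2}\Var\Bigl(\sum_jx_jS^{H_r}(v_j)\Bigr).
\end{equation}
Proposition \ref{pr:V} gives the lower bound, and the estimator $Y(T)/T$ gives the upper
bound.

For the last assertion fix a family $(x_j,v_j)$ that attains the infimum $V(H_k)$ to
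within $\varepsilon$. Replace $v_j$ by $v_j'=\lceil pv_j\rceil/p$ and divide the
coefficients by $\sum_jx_jv_j'$, which tends to $1$. As $p\to\infty$ the $k$ variances in
\eqref{eq:varlin} converge to those of the fixed family, and as $T\to\infty$ the terms with
$r<k$ are $o(T^{2H_k-2})$. Thus
$\limsup T^{2-2H_k}\sigma^2(p,T;\theta)\le\beta_k^2(V(H_k)+\varepsilon)$.
\end{proof}

\section{The intervals and their finite-sample level}

\subsection{An interval in closed form}

\begin{proposition}\label{pr:closed}
Let $\ell=\lfloor N/2\rfloor$ and $\alpha\in(0,1)$, and let $F_N(\alpha)$ be the closed
interval with endpoints
\[
  \frac{Y(2\ell)}{2\ell}\pm\frac{\sqrt3}{\sin(\pi\alpha/2)}\,
  \frac{|Y(2\ell)-2Y(\ell)|}{2\ell}.
\]
Then $\Prob_{\mu,\theta}(\mu\in F_N(\alpha))\ge1-\alpha$ for all $N\ge2$, $\mu\in\R$ and
$\theta\in\Theta_\infty$. For fixed $\theta$ both endpoints are
$\mu+O_\Prob(\sigma_N(\theta))$.
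\end{proposition}

\begin{proof}
Put $x=4^H$ and $a=\log_23\in(\frac32,\frac85)$. By \eqref{eq:cov},
\[
  3\Var\bigl(S^H(2)-2S^H(1)\bigr)-\Var S^H(2)=18-14x+6x^a-x^2=:f(x).
\]
On $[1,4]$ we have $f''\ge6a(a-1)\frac9{16}-2>0$. Moreover $f'(4)=\frac{27}2a-22<0$ and
$f(4)=0$. So $f\ge0$ on $[1,4]$. By self-similarity and independence, the centred Gaussian
variables $U=Y(2\ell)-2\ell\mu$ and $D=Y(2\ell)-2Y(\ell)$ satisfy $\Var U\le3\Var D$.

Represent $U$ and $D$ as linear forms in a standard Gaussian vector of the plane. Then
$|U|/|D|\le\sqrt3/|\cos\phi|$, where $\phi$ is the uniformly distributed angle between
that vector and the direction of $D$. The probability of missing $\mu$ is thus at most
$\Prob(|\cos\phi|<\sin(\pi\alpha/2))=\alpha$. Finally, $U/\ell$ and $D/\ell$ have variance
$O(N^{2\Hmax-2})$, which is $O(\sigma_N^2(\theta))$ by Theorem \ref{th:var}.
\end{proof}

This interval has the right order but a poor constant. We use it only for noise parameters
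that the data cannot locate accurately.

\subsection{A confidence set for the noise}

Set
\[
  p=\max\{1,\lfloor\log\log N\rfloor\},\qquad\varepsilon_N=\frac{\gamma}{2p},\qquad
  L=\lfloor\sqrt J\rfloor,\qquad\cB=\{J-2L,\dots,J-L-1\}.
\]
For $\theta\in\Theta_m$ define
\begin{equation}\label{eq:G}
  G_\theta(\bY)=\frac1{J+1}\sum_{i=0}^JZ_i(\theta)^2
  +\frac1L\sum_{s=0}^2\Bigl(\sum_{i\in\cB}Z_{i+s}(\theta)\Bigr)^2 .
\end{equation}
The second term is omitted if $J<4$; otherwise all its indices lie in $\{0,\dots,J\}$. By
Lemma \ref{le:qv}, $0<\E_\theta G_\theta\le C$. The set
\[
  \cA_\theta=\bigl\{y\in\R^N:\ G_\theta(y)<\varepsilon_N^{-1}\,\E_\theta G_\theta\bigr\}
\]
is open, and Markov's inequality gives
\begin{equation}\label{eq:accept}
  \Prob_{\mu,\theta}(\bY\in\cA_\theta)\ge1-\varepsilon_N .
\end{equation}
We say that $\theta\in\Theta_m$ is \emph{accepted} if $\bY\in\cA_\theta$. For
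$\theta,\theta'\in\Theta_m$ we write $\theta\leftrightarrow\theta'$ if
$\cA_\theta\cap\cA_{\theta'}\neq\emptyset$. This relation is reflexive and symmetric. It
depends on $N$ but not on the data, and any two accepted parameters are related.

\subsection{Validity at every sample size}

Let $b=\lfloor N/p\rfloor$ and consider the coarse sample
$\bY_c=(Y(b),\dots,Y(pb))^\top$. Its mean is $\mu\btau_c$, where
$\btau_c=(b,\dots,pb)^\top$, and its covariance matrix is
\begin{equation}\label{eq:Omega}
  \Omega_\theta=\int b^{2H}K_H\,\nu_\theta(dH).
\end{equation}
The analogues of \eqref{eq:oracle} for this sample are
\[
  \widetilde\mu_\theta=s_\theta^2\,\btau_c^\top\Omega_\theta^{-1}\bY_c,\qquad
  s_\theta^2=\bigl(\btau_c^\top\Omega_\theta^{-1}\btau_c\bigr)^{-1}=\sigma^2(p,pb;\theta).
\]
Call $\theta\in\Theta_m$ \emph{stable} if every $\theta'\leftrightarrow\theta$ satisfies
\begin{equation}\label{eq:stable}
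  \bigl\|\Omega_{\theta'}^{-1/2}\Omega_\theta\Omega_{\theta'}^{-1/2}-\Id\bigr\|\le\frac1{4p}.
\end{equation}
Stability does not depend on the data either. Put
\[
  I_{N,\theta}=
  \begin{cases}
    [\widetilde\mu_\theta-z_{\gamma-\varepsilon_N}s_\theta,\
     \widetilde\mu_\theta+z_{\gamma-\varepsilon_N}s_\theta]&\text{if $\theta$ is stable},\\
    F_N(\gamma/2)&\text{otherwise}.
  \end{cases}
\]
Our interval is
\begin{equation}\label{eq:IN}
  I_N^*=\text{the closed convex hull of }\ \bigcup_{\theta\text{ accepted}}I_{N,\theta},
\end{equation}
with $I_N^*=F_N(\gamma/2)$ if no parameter is accepted. It is determined by $\bY$, $\gamma$
and $m$.

\begin{lemma}\label{le:pert}
Suppose that the pair $\theta,\theta'$ satisfies \eqref{eq:stable}. Let $\mu\in\R$ and
$\bX=\Omega_{\theta'}^{-1/2}(\bY_c-\mu\btau_c)$. Then, with an absolute constant $C$,
\[
  |s_\theta-s_{\theta'}|\le Cp^{-1}s_{\theta'},\qquad
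  |\widetilde\mu_\theta-\widetilde\mu_{\theta'}|\le Cp^{-1}s_{\theta'}\|\bX\| .
\]
\end{lemma}

\begin{proof}
The vector $\be=s_{\theta'}\Omega_{\theta'}^{-1/2}\btau_c$ has norm one, and
$B=\Omega_{\theta'}^{1/2}\Omega_\theta^{-1}\Omega_{\theta'}^{1/2}$ satisfies
$\|B-\Id\|\le1/(3p)$. Both bounds follow from the identities
\[
  s_\theta^2=\frac{s_{\theta'}^2}{\be^\top B\be},\qquad
  \widetilde\mu_\theta-\mu=s_{\theta'}\frac{\be^\top B\bX}{\be^\top B\be},\qquad
  \widetilde\mu_{\theta'}-\mu=s_{\theta'}\,\be^\top\bX .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:level}
For every $m\in\N\cup\{\infty\}$ and $N\ge2$, the interval $I_N^*$ is bounded, its
endpoints are Borel functions of $\bY$, and
\[
  \Prob_{\mu,\theta}(\mu\in I_N^*)\ge1-\gamma
  \qquad\text{for all }\mu\in\R,\ \theta\in\Theta_m .
\]
\end{theorem}

\begin{proof}
Fix the data and suppose that some $\theta'$ is accepted. Every accepted stable $\theta$
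satisfies \eqref{eq:stable} with this $\theta'$. By Lemma \ref{le:pert} the corresponding
intervals lie in one bounded set. The other accepted parameters all contribute
$F_N(\gamma/2)$. So $I_N^*$ is bounded.

Within the open set $\bigcup_\theta\cA_\theta$, the upper endpoint exceeds $t$ exactly on
$\bigcup_\theta\{y\in\cA_\theta:\max I_{N,\theta}(y)>t\}$, which is open. Outside that set
it is given by a continuous function. Hence it is Borel, and the same argument applies to
the lower endpoint.

Let $(\mu,\theta)$ be the true parameter. If $\mu\notin I_N^*$, then $\bY\notin\cA_\theta$
or $\mu\notin I_{N,\theta}$. The first event has probability at most $\varepsilon_N$. If
$\theta$ is stable, the second has probability $\gamma-\varepsilon_N$, because
$\widetilde\mu_\theta\sim\Norm(\mu,s_\theta^2)$. Otherwise it has probability at most
$\gamma/2\le\gamma-\varepsilon_N$, by Proposition \ref{pr:closed}.
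\end{proof}

\subsection{An exact Student law for separate scales}

In this subsection $k$ and $H_1<\dots<H_k$ are known, while $\beta_1,\dots,\beta_k$ are
not. The whitening argument of \cite{AMA26} then fails, as noted in
\cite[Rem.~3.4]{AMA26}. We replace it by linear forms that are uncorrelated and of equal
variance under each component separately. For a finitely supported real sequence
$x=(x_j)_{j\ge1}$ write $\tau(x)=\sum_jjx_j$ and $S^H[x]=\sum_jx_jS^H(j)$.

\begin{lemma}\label{le:forms}
For every $d\ge1$ there are $n\in\N$, sequences $y^0,\dots,y^d$ supported in
$\{1,\dots,n\}$ and numbers $\omega_1,\dots,\omega_k>0$ such that, for all $i,j,r$,
\[
  \tau(y^i)=\delta_{i0},\qquad
  \Cov\bigl(S^{H_r}[y^i],S^{H_r}[y^j]\bigr)=\omega_r\delta_{ij},\qquad
  \omega_k\le\bigl(1+\tfrac1d\bigr)V(H_k)\,n^{2H_k-2}.
\]
\end{lemma}

\begin{proof}
Let $\cV$ be the space of finitely supported sequences. The map
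$x\mapsto A_x=\sum_jx_j(1-\cos j\lambda)$ is a bijection from $\cV$ onto the polynomials in
$\cos\lambda$ that vanish at $\lambda=0$. By \eqref{eq:spec},
\[
  \Var S^{H_r}[x]=\int_0^\pi A_x^2f_r\,d\lambda,\qquad
  f_r(\lambda)=c_{H_r}\sum_{l\in\Z}|\lambda+2\pi l|^{-1-2H_r}.
\]
Call $\bq(x)=\bigl(\Var S^{H_r}[x]/f_r(\pi)\bigr)_{r\le k}\in\R^k$ the \emph{profile} of
$x$. Call $x$ and $x'$ \emph{orthogonal} if $S^{H_r}[x]$ and $S^{H_r}[x']$ are
uncorrelated for every $r$. For $\ell\in\N$ let $T_\ell$ move the $j$th entry of a
sequence to position $\ell j$. This multiplies the profile, coordinate by coordinate, by
$\bw_\ell=(\ell^{2H_r})_{r\le k}$.

\emph{Step 1. Given $\ell,D\in\N$ and $\eta>0$, there is a $D$-dimensional subspace of
$\cV$ in which every nonzero element has a multiple with profile within $\eta$ of
$\bw_\ell$.}
Using $T_\ell$, we may assume $\ell=1$. Consider the $x$ for which
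$A_x=(1-\cos\lambda)^aP(\cos\lambda)$, where $a\in\N$ is fixed and $\deg P<D$. Normalise
$\max_{[-1,1]}|P|=1$. The function $(1-\cos\lambda)^2f_r$ is bounded, and all norms on
polynomials of degree less than $D$ are equivalent. So for $0<\delta<\pi$,
\[
  \int_0^{\pi-\delta}A_x^2(1+f_r)\,d\lambda\le C(1+\cos\delta)^{2a-2},\qquad
  \int_{\pi-\delta/2}^{\pi}A_x^2\,d\lambda\ge c\bigl(1+\cos\tfrac\delta2\bigr)^{2a},
\]
with $c,C$ independent of $a$ and $P$. Since $f_r$ is continuous at $\pi$, it follows that
$\bq(x)/\int_0^\pi A_x^2\,d\lambda\to\bw_1$ as $a\to\infty$, uniformly in $P$. A large $a$
gives the subspace.

\emph{Step 2. The target profile.}
Fix $\varepsilon>0$ with $(1+4^k\varepsilon)(1+\varepsilon)\le1+1/d$. Let $\be_k$ be the
last coordinate vector of $\R^k$ and put
$\bq^*=\be_k+\varepsilon\sum_{s=0}^{k-1}\bw_{2^s}$. The vectors $\bw_{2^s}$ form a basis,
as they make up a Vandermonde matrix. Hence there is $\eta>0$ with the following property:
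if $\|\be'-\be_k\|\le\eta$ and $\|\bw_s'-\bw_{2^s}\|\le\eta$ for all $s$, then $\bq^*-\be'$
is a combination of the $\bw_s'$ with positive coefficients.

Take $D=k(k+1)(d+1)+2$. Step 1 gives $D$-dimensional subspaces $\cV_0,\dots,\cV_{k-1}$ for
the profiles $\bw_{2^s}$, with accuracy $\eta$. Since $\ell^{-2H_k}\bw_\ell\to\be_k$ as
$\ell\to\infty$, it also gives such a subspace $\cV_*$ for the profile $\be_k$.

By Theorem \ref{th:var} for one component, there are $n_0$ and $x^*$ supported in
$\{1,\dots,n_0\}$ with $\tau(x^*)=1$ and
$\Var S^{H_k}[x^*]\le(1+\varepsilon)V(H_k)n_0^{2H_k-2}$. Let $x^0$ be the positive multiple
of $T_Mx^*$ whose profile has last coordinate $1$. Choose $M$ so large that
$\|\bq(x^0)-\be_k\|\le\eta$ and that all the subspaces above are supported in
$\{1,\dots,n\}$, where $n=Mn_0$.

\emph{Step 3. Exact matching.}
Choose successively $x^1,\dots,x^d\in\cV_*$ and $x^{i,s}\in\cV_s$, for $0\le i\le d$ and
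$0\le s<k$. Each is to be nonzero, annihilated by $\tau$, and orthogonal to $x^0$ and to
all earlier choices. This is possible because fewer than $D$ linear conditions are imposed
each time. Scale them so that their profiles are within $\eta$ of $\be_k$ and of
$\bw_{2^s}$ respectively.

Profiles add over orthogonal sequences. By Step 2 there are $a_{i,s}>0$ such that
$x^i+\sum_sa_{i,s}x^{i,s}$ has profile exactly $\bq^*$ for each $0\le i\le d$. Divide these
$d+1$ sequences by $\tau(x^0)$ and call the results $y^i$. They are orthogonal, have a
common profile, and satisfy $\tau(y^i)=\delta_{i0}$. The last coordinate of $\bq^*$ is at
most $1+4^k\varepsilon$, and $x^0/\tau(x^0)=M^{-1}T_Mx^*$. Therefore
\[
  \omega_k\le(1+4^k\varepsilon)M^{2H_k-2}\Var S^{H_k}[x^*]
  \le\bigl(1+\tfrac1d\bigr)V(H_k)n^{2H_k-2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:student}
Fix $H_1<\dots<H_k$. There are $N_1\in\N$, positive integers $d_N\to\infty$ and, for each
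$N\ge N_1$, linear statistics $W_0,\dots,W_{d_N}$ with coefficients free of $\mu$ and of
the scales, such that for all $\mu\in\R$ and $\beta_1,\dots,\beta_k>0$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $W_0-\mu,W_1,\dots,W_{d_N}$ are independent with a common law
      $\Norm(0,v_N(\theta))$;
\item with $\widehat v_N=d_N^{-1}\sum_{i\ge1}W_i^2$, the pivot $(W_0-\mu)/\sqrt{\widehat v_N}$
      has exactly the Student law with $d_N$ degrees of freedom;
\item $v_N(\theta)/\sigma_N^2(\theta)\to1$, and the resulting Student interval, whose
      coverage is exactly $1-\gamma$, has endpoints
      $\widehat\mu_\theta\pm z_\gamma\sigma_N(\theta)+o_\Prob(\sigma_N(\theta))$.
\end{enumerate}
\end{theorem}

\begin{proof}
For given $d$ take $n$, $y^i$ and $\omega_r$ from Lemma \ref{le:forms}. For $N\ge n$ put
$\ell=\lfloor N/n\rfloor$ and $W_i=\ell^{-1}\sum_jy_j^iY(j\ell)$. By self-similarity, (i)
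holds with $d$ in place of $d_N$ and with variance
$\sum_r\beta_r^2\omega_r\ell^{2H_r-2}$. Choose a strictly increasing sequence $(N_d)$, free
of the scales, such that $N\ge N_d$ implies $N\ge n$ and
\[
  \omega_k\ell^{2H_k-2}\le\bigl(1+\tfrac2d\bigr)V(H_k)N^{2H_k-2},\qquad
  \omega_r\ell^{2H_r-2}\le\tfrac1dN^{2H_k-2}\quad(r<k).
\]
Let $d_N=\max\{d:N_d\le N\}$ and use the statistics constructed for $d=d_N$. Then (i) and
(ii) hold, and $v_N/\sigma_N^2\to1$ by Theorem \ref{th:var}, since $v_N\ge\sigma_N^2$. The
best linear unbiased estimator is uncorrelated with every linear unbiased estimator of
zero, so $\Var(W_0-\widehat\mu_\theta)=v_N-\sigma_N^2=o(\sigma_N^2)$. As $d_N\to\infty$,
we have $\widehat v_N/v_N\to1$ in probability and the Student quantile tends to
$z_\gamma$. This proves (iii).
\end{proof}

\section{Large-sample length}

We return to unknown indices. In this section constants may depend on $\gamma$ and on the
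true noise parameter, but not on $N$ or on competing parameters. Note that
$J\asymp\log N$, $L\asymp\sqrt{\log N}$, and every power of $p$ is $o(L)$.

\subsection{Localisation of the covariance}

\begin{proposition}\label{pr:local}
Let $\theta_0\in\Theta_m$ satisfy \eqref{eq:crit}. Then, for all large $N$, every
$\theta\leftrightarrow\theta_0$ is stable.
\end{proposition}

\begin{proof}
Let $H_*$ be the largest index of $\theta_0$ and $w_*=\nu_{\theta_0}(\{H_*\})$. Let $\cU_N$
be the set of $\theta\in\Theta_m$ such that
$\theta\leftrightarrow\theta'\leftrightarrow\theta_0$ for some $\theta'\in\Theta_m$. For
$\theta\in\cU_N$ write $x=H-H_*$ and
\[
  \bar\nu(dH)=w_*^{-1}b^{2x}\nu_\theta(dH),\qquad E=\{H:|x|\le L^{-2}\}.
\]
We shall prove that
\begin{equation}\label{eq:goal}
  |\bar\nu(E)-1|+\bar\nu(E^c)\le C\sqrt{p/L}.
\end{equation}
Here and below, $N$ is large and all estimates are uniform in $\theta\in\cU_N$.

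This suffices. By \eqref{eq:Omega},
$\Omega_\theta/(w_*b^{2H_*})=\int K_H\,\bar\nu(dH)$, so \eqref{eq:goal} and Lemma
\ref{le:kernel}(ii) give
\[
  \bigl\|\Omega_\theta/(w_*b^{2H_*})-K_{H_*}\bigr\|\le Cp^5L^{-1/2},\qquad\theta\in\cU_N .
\]
If $\theta'\leftrightarrow\theta\leftrightarrow\theta_0$, then both $\theta$ and $\theta'$
belong to $\cU_N$. By Lemma \ref{le:kernel}(i) the left side of \eqref{eq:stable} is then
at most $Cp^5L^{-1/2}$, which is eventually below $1/(4p)$.

\emph{Step 1. Consequences of the relation $\leftrightarrow$.}
On $\cA_\theta$ we have $G_\theta\le Cp$, and hence
\[
  |Z_i(\theta)|\le C\sqrt{Jp},\qquad
  \Bigl|\sum_{i\in\cB}Z_{i+s}(\theta)\Bigr|\le C\sqrt{Lp}\quad(s=0,1,2).
\]
For $i\le J-L+1$ we have $u_i\le2^{-L/2}$. At a point of $\cA_\theta\cap\cA_{\theta'}$,
the definition \eqref{eq:Z} gives
$\psi_\theta(i)(1+u_iZ_i(\theta))=Q_i=\psi_{\theta'}(i)(1+u_iZ_i(\theta'))$. Taking
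logarithms, for these $i$,
\[
  \frac1{u_i}\log\frac{\psi_\theta(i)}{\psi_{\theta'}(i)}
  =Z_i(\theta')-Z_i(\theta)+O\bigl(Jp\,2^{-L/2}\bigr).
\]
We apply this to both links of $\theta\leftrightarrow\theta'\leftrightarrow\theta_0$ and
add. The numbers $\Delta_i=\log(\psi_\theta(i)/\psi_{\theta_0}(i))$ thus satisfy
\begin{equation}\label{eq:Delta}
  |\Delta_i|\le Ju_i\quad(0\le i\le J-L+1),\qquad
  \Bigl|\sum_{i\in\cB}\frac{\Delta_{i+s}}{u_{i+s}}\Bigr|\le C\sqrt{Lp}\quad(s=0,1,2).
\end{equation}

\emph{Step 2. The case $H_*\ge\frac34$.}
Put
\[
  \phi_i(x)=(2^i/b)^{2x},\qquad g_i=\int\phi_i\,d\bar\nu=\frac{\psi_\theta(i)}{w_*4^{iH_*}} .
\]
For $J-2L\le i\le J-L+1$ we have $2^i\ge\sqrt N$, so
$\psi_{\theta_0}(i)=w_*4^{iH_*}(1+O(N^{-c}))$ and $g_i=e^{\Delta_i}(1+O(N^{-c}))$. In the
same range $u_i^{-1}\le2^{L+1}=N^{o(1)}$. Therefore
\begin{equation}\label{eq:g}
  \frac{g_i-1}{u_i}=\frac{\Delta_i}{u_i}+O\bigl(J^22^{-L/2}\bigr).
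\end{equation}
Since $u_{i+s}=2^{s/2}u_i$, \eqref{eq:Delta} and \eqref{eq:g} yield
$|\sum_{i\in\cB}(g_{i+s}-1)/u_i|\le C\sqrt{Lp}$ for $s=0,1,2$. We combine these three
bounds with the coefficients $1,-2,1$. Because
\[
  g_i-2g_{i+1}+g_{i+2}=\int\phi_i\,(1-4^x)^2\,d\bar\nu
\]
and $|1-4^x|\ge\frac34|x|$ for $|x|\le1$, we obtain
\begin{equation}\label{eq:key}
  \sum_{i\in\cB}\frac1{u_i}\int\phi_i\,x^2\,d\bar\nu\le C\sqrt{Lp}.
\end{equation}

The hypothesis $H_*\ge\frac34$ gives $2x\le\frac12$. For $i\in\cB$ we also have
$2^i\le b\le N$, so
\begin{equation}\label{eq:threshold}
  \phi_i(x)\ge(2^i/b)^{1/2}\ge u_i .
\end{equation}
Each of the $L$ terms in \eqref{eq:key} is thus at least $\int x^2d\bar\nu$. Hence
$\int x^2d\bar\nu\le C\sqrt{p/L}$, and
\begin{equation}\label{eq:far}
  \bar\nu\bigl(|x|>\tfrac18\bigr)\le C\sqrt{p/L}.
\end{equation}

For the remaining mass we use only the term $i=J-L-1$ of \eqref{eq:key}, for which
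$1\le b/2^i\le2^{L+3}$. It gives $\int\phi_ix^2d\bar\nu\le CL2^{-L/2}$, and so
\begin{equation}\label{eq:tilt}
  \int_{E^c}\phi_i\,d\bar\nu\le CL^52^{-L/2}.
\end{equation}
For $|x|\le\frac18$ we have $\phi_i\ge2^{-(L+3)/4}$. Therefore
$\bar\nu(L^{-2}<|x|\le\frac18)\le CL^52^{-L/4}$, which with \eqref{eq:far} gives the
required bound on $\bar\nu(E^c)$. Next, $g_i=1+O(J2^{-L/2})$ by \eqref{eq:Delta} and
\eqref{eq:g}, and $\phi_i=1+O(1/L)$ on $E$. Together with \eqref{eq:tilt} this gives
$\bar\nu(E)=1+O(1/L)$. So \eqref{eq:goal} holds.

\emph{Step 3. The case in which $\theta_0$ has exactly $m$ components.}
Here we use the standard moment argument for finite mixtures. Write
$\nu_{\theta_0}=\sum_{r\le m}w_r\delta_{H_r}$ and $\xi=N^{-1/7}$. By \eqref{eq:Delta},
$\psi_\theta(i)-\psi_{\theta_0}(i)=O(\xi^3)$ for $0\le i\le2m$. Hence
\[
  \int P(4^H)\,(\nu_\theta-\nu_{\theta_0})(dH)=O(\xi^3)
\]
for each fixed polynomial $P$ of degree at most $2m$. The choice $P=1$ bounds the total
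mass of $\nu_\theta$. The choice $P(y)=\prod_r(y-4^{H_r})^2$ shows that $\nu_\theta$ has
mass $O(\xi)$ outside the disjoint intervals $[H_r-\xi,H_r+\xi]$, because
$P(4^H)\ge c\xi^2$ there. The Lagrange polynomials for the nodes $4^{H_r}$ then show that
the $r$th interval has mass $w_r+O(\xi)>0$.

The measure $\nu_\theta$ has at most $m$ atoms, so it has one in each interval and no
others. Consequently $\bar\nu$ has an atom of mass $1+O(\xi\log N)$ within $\xi$ of $H_*$,
and its other atoms have mass $O(N^{-c})$. Again \eqref{eq:goal} holds.
\end{proof}

\begin{remark}
At $H_*=\frac34$ the exponent in \eqref{eq:threshold} has no slack. The decay in
\eqref{eq:far} then comes from adding $L$ dyadic scales whose total fluctuation is only of
order $\sqrt L$. This is the purpose of the second term of \eqref{eq:G}.
\end{remark}

\subsection{Comparison with the oracle}

\begin{theorem}\label{th:length}
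Let $m\in\N\cup\{\infty\}$, $\mu\in\R$ and $\theta_0\in\Theta_m$, and write
$\sigma_N=\sigma_N(\theta_0)$. Under $\Prob_{\mu,\theta_0}$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|I_N^*|=O_\Prob(\sigma_N)$;
\item if the largest index of $\theta_0$ is at least $\frac34$, or if $\theta_0$ has
      exactly $m$ components, then the endpoints of $I_N^*$ are
      $\widehat\mu_{\theta_0}\pm z_\gamma\sigma_N+o_\Prob(\sigma_N)$. In particular
      \[
        \frac{|I_N^*|}{2z_\gamma\sigma_N}\to1\ \text{ in probability},\qquad
        \Prob_{\mu,\theta_0}(\mu\in I_N^*)\to1-\gamma .
      \]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $p\to\infty$ and $pb/N\to1$, Theorem \ref{th:var} gives $s_{\theta_0}/\sigma_N\to1$.
As in the proof of Theorem \ref{th:student},
$\Var(\widetilde\mu_{\theta_0}-\widehat\mu_{\theta_0})=s_{\theta_0}^2-\sigma_N^2
=o(\sigma_N^2)$. Also $z_{\gamma-\varepsilon_N}\to z_\gamma$.

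By \eqref{eq:accept}, $\theta_0$ is accepted with probability tending to one, and we work
on that event. Every accepted $\theta$ then satisfies $\theta\leftrightarrow\theta_0$. If
such a $\theta$ is stable, Lemma \ref{le:pert} applies with $\theta'=\theta_0$. The vector
$\bX$ in that lemma does not depend on $\theta$, and $\E\|\bX\|^2=p$, so
$p^{-1}\|\bX\|\to0$ in probability. Thus the endpoints of $I_{N,\theta}$ are
\[
  \widehat\mu_{\theta_0}\pm z_\gamma\sigma_N+o_\Prob(\sigma_N),
\]
uniformly over accepted stable $\theta$. The other accepted parameters contribute only
$F_N(\gamma/2)$, whose endpoints are $\mu+O_\Prob(\sigma_N)$. This proves (i). Under the
hypothesis of (ii), Proposition \ref{pr:local} shows that for large $N$ all accepted
parameters are stable, and (ii) follows.
\end{proof}

\subsection{Optimality}

We use the following theorem of van Zanten \cite{vZ07}. Let $B^H$ and $B^{H'}$ be
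independent fractional Brownian motions with $H'-H>\frac14$, and let $\alpha,\beta>0$. Then
on every interval $[0,T]$ the laws of $\beta B^H+\alpha B^{H'}$ and of $\beta B^H$ are
equivalent.

The linear map that sends a path $B$ on $[0,2]$ to the path
$(B(1+t)+B(1-t)-2B(1))/\sqrt2$ on $[0,1]$ carries the law of $B^H$ to that of $S^H$. Hence,
for independent components and $H'-H>\frac14$,
\begin{equation}\label{eq:equiv}
  \text{the laws of }\ \beta S^H+\alpha S^{H'}\ \text{ and }\ \beta S^H\
  \text{ on $[0,1]$ are equivalent.}
\end{equation}

\begin{theorem}\label{th:lower}
Let $(I_N)$ be any sequence of intervals valid on $\Theta_m$, and let $\mu\in\R$ and
$\theta\in\Theta_m$. Then
\begin{equation}\label{eq:lower}
  \liminf_{N\to\infty}\Prob_{\mu,\theta}\bigl(|I_N|>\Lambda\sigma_N(\theta)\bigr)>0
\end{equation}
in each of the following cases:
\begin{enumerate}[label=\textup{(\roman*)}]
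\item $0<\Lambda<2z_\gamma$;
\item $k<m$, $\Hmax<\frac34$, and $\Lambda>0$ is arbitrary.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\sigma_N=\sigma_N(\theta)$ and $E_N=\{|I_N|>\Lambda\sigma_N\}$.

(i) Let $\Prob_v=\Prob_{\mu+v\sigma_N,\theta}$, $\xi=(\widehat\mu_\theta-\mu)/\sigma_N$ and
$\br=\bY-\widehat\mu_\theta\btau$. The pair $(\xi,\br)$ determines $\bY$. Under $\Prob_v$,
$\xi\sim\Norm(v,1)$ is independent of $\br$, and the law of $\br$ does not depend on $v$.
Suppose that $\Prob_0(E_N)\to0$ along a subsequence. As
$d\Prob_v/d\Prob_0=e^{v\xi-v^2/2}$, the Cauchy--Schwarz inequality gives
$\Prob_v(E_N)\to0$ along it, uniformly in $|v|\le M$ for any fixed $M$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let
$U(\xi,\br)$ be the set of $v\in[-M,M]$ with $\mu+v\sigma_N\in I_N$ if $E_N$ fails, and the
empty set otherwise. It is an interval of length at most $\Lambda$. By validity and
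Fubini's theorem, along the subsequence,
\[
  2M(1-\gamma)-o(1)\le\E\int_\R\int_{U(y,\br)}\varphi(y-v)\,dv\,dy
  \le2M\bigl(2\Phi(\Lambda/2)-1\bigr)+1 .
\]
The first term on the right bounds the contribution of $|y|\le M$, and that of $|y|>M$ is
at most $2\int_0^\infty(1-\Phi)<1$. Letting $M\to\infty$ gives $\Lambda\ge2z_\gamma$, a
contradiction.

(ii) Choose $H'\in(H_k+\frac14,1)$. Let $\theta_N$ be obtained from $\theta$ by adding a
component of index $H'$ and scale $\alpha N^{H_k-H'}$, with $\alpha>0$ to be fixed. Since
$k<m$, we have $\theta_N\in\Theta_m$. By \eqref{eq:twosided},
\[
  \sigma_N(\theta_N)\ge\alpha\sqrt{V(H')}\,N^{H_k-1}\ge c\,\alpha\,\sigma_N ,
\]
with $c$ independent of $\alpha$ and $N$. Fix an integer $n\ge4/(1-\gamma)$ and put
$\mu_j=\mu+2j\Lambda\sigma_N$ for $1\le j\le n$. The total variation distance between
$\Prob_{\mu_j,\theta_N}$ and $\Prob_{\mu,\theta_N}$ is at most
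$|\mu_j-\mu|/\sigma_N(\theta_N)\le2n\Lambda/(c\alpha)$. We fix $\alpha$ so that this is at
most $(1-\gamma)/4$. Validity then gives
$\Prob_{\mu,\theta_N}(\mu_j\in I_N)\ge\frac34(1-\gamma)$ for each $j$. Outside $E_N$ the
interval contains at most one $\mu_j$. Summing over $j$, we get
$\frac34n(1-\gamma)\le1+n\Prob_{\mu,\theta_N}(E_N)$, and hence
\begin{equation}\label{eq:alt}
  \Prob_{\mu,\theta_N}(E_N)\ge\tfrac12(1-\gamma).
\end{equation}

Let $\Q_0$ and $\Q_1$ be the laws of $\beta_kS^{H_k}$ and
$\beta_kS^{H_k}+\alpha S^{H'}$ on $[0,1]$. For a path $X$ let $\chi_N(X)$ be the
probability of $E_N$ when the data are
\[
  \mu j+\sum_{r<k}\beta_rS^{H_r}(j)+N^{H_k}X(j/N),\qquad1\le j\le N .
\]
By self-similarity, $\int\chi_N\,d\Q_0=\Prob_{\mu,\theta}(E_N)$ and
$\int\chi_N\,d\Q_1=\Prob_{\mu,\theta_N}(E_N)$. The measures $\Q_0$ and $\Q_1$ do not depend
on $N$, and they are equivalent by \eqref{eq:equiv}. As $0\le\chi_N\le1$, if the first
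integral tended to zero along a subsequence then so would the second. This is excluded by
\eqref{eq:alt}.
\end{proof}

\begin{corollary}\label{co:iff}
Let $m\in\N\cup\{\infty\}$, $\mu\in\R$ and $\theta\in\Theta_m$. A sequence of intervals
that is valid on $\Theta_m$ and satisfies $|I_N|/(2z_\gamma\sigma_N(\theta))\to1$ in
$\Prob_{\mu,\theta}$-probability exists if and only if $\Hmax\ge\frac34$ or $k=m$. The
single sequence $(I_N^*)$ has this property at all such parameters.
\end{corollary}

\begin{proof}
Combine Theorems \ref{th:level}, \ref{th:length}(ii) and \ref{th:lower}(ii).
\end{proof}

\begin{remark}
The threshold enters only through \eqref{eq:threshold} and through the choice of $H'$ in
the last theorem. If the indices are known to lie below some $\bar H\le1$ and $\Theta_m$ is
restricted accordingly, the same proofs give the same results with $\bar H-\frac14$ in
place of $\frac34$. Restricting all indices to $(\frac12,1)$ leaves the threshold
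unchanged.
\end{remark}

\section{Discussion and open questions}

Finite-sample inference for the drift in \eqref{eq:model} requires neither known Hurst
indices nor a common scale. When the number of components is known, as it is in
\cite{AMA26}, dropping both hypotheses has no first-order effect on the interval. When that
number is unknown too, the same is true exactly for $\Hmax\ge\frac34$. This range contains
the Hurst vector $(0.65,0.75,0.85)$ used in the simulations of \cite{AMA26}. Below the
threshold, a weak additional component of index above $\Hmax+\frac14$ can multiply the
variance of the drift estimator by any constant and still escape consistent detection. The
oracle rate survives, but Theorem \ref{th:lower}(ii) shows that the tightness in Theorem
\ref{th:length}(i) cannot be improved to a deterministic asymptotic bound.

The results have limitations, which suggest three questions.

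\begin{enumerate}[leftmargin=2em,itemsep=1ex]
\item \emph{Exact coverage with unknown indices.} Theorem \ref{th:level} bounds the
coverage from below. Equality is proved in the limit under \eqref{eq:crit}, and at finite
$N\ge N_1$ only for known indices, by the different interval of Theorem \ref{th:student}.
We do not know whether a bounded interval can have coverage exactly $1-\gamma$ on all of
$\Theta_m$.

\item \emph{Computation and moderate samples.} The interval of Proposition \ref{pr:closed}
is explicit, whereas \eqref{eq:IN} involves optimisation over $\Theta_m$. Its tuning
sequences were chosen to keep the proofs short, and they grow very slowly. The length
statements are pointwise in $\theta$, we give no rate for $d_N$, and we make no claim about
efficiency at moderate $N$. Can the same guarantees be obtained by a procedure that is easy
to compute?

\item \emph{The best length below the threshold.} For $k<m$ and $\Hmax<\frac34$, the left
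side of \eqref{eq:lower} is positive for every $\Lambda$. How fast can it decay in
$\Lambda$ for a valid sequence?
\end{enumerate}

\end{document}
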